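# The Value of Controlled Experiments for Learning Causal Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft interventions are *controlled* if a variable receives the same new mechanism in every experiment that targets it. Kocaoglu, Jaber, Shanmugam and Bareinboim (2019) adopted this assumption to characterize interventional Markov equivalence with latent variables. We ask how many experiments it saves. The task is to learn everything that their do-constraints can reveal about a graph on $n$ observed variables, each with at most $k$ confounded ancestors. We assume no degree bound and no parametric form. Without control, $k\log_2 n-O_k(1)$ experiments are necessary, even for adaptive randomized learners. With control, $k$ disappears from the leading term: one round of $2\log_2 n+2^{k+1}+\log_2(1/\delta)$ random experiments succeeds with probability $1-\delta$. For every fixed $k\ge2$, this is optimal for one round up to an additive constant. If the c-components have bounded size, two rounds need only $(1+o(1))\log_2 n$ experiments, which is again optimal. Control also lowers the size of deterministic designs from $\Omega(k^2\log n/\log k)$ to $\Theta(k\log n)$. Our lower bounds hold for all learners with exact access to the distributions, whether or not they are based on do-constraints.

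## 1 Introduction

Experiments are the most reliable source of causal knowledge and usually the most expensive one. When some variables are unobserved, experiments must settle both which variables cause which and which of these relations are confounded. In many systems the available interventions are *soft*. They change how a variable responds to its parents without cutting it off from them.

Kocaoglu et al. [12] showed how to learn from such experiments by comparing them in pairs. An invariance $P_{\mathbf I}(y|\mathbf w)=P_{\mathbf J}(y|\mathbf w)$ between the experiments with targets $\mathbf I$ and $\mathbf J$ is called a *do-constraint*. It corresponds to a d-separation statement about an auxiliary *F-node*, whose children are the variables with different mechanisms in the two experiments. If the experiments are controlled, these children form the symmetric difference $\mathbf I\triangle\mathbf J$. If no perturbation is ever reproduced, they form the union $\mathbf I\cup\mathbf J$.

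In [12], control is a modelling assumption. For an experimenter it is a costly choice, since it requires reproducing a perturbation exactly. This raises a question that, to our knowledge, has not been studied: *how many experiments does control save?* Without latent variables it saves essentially none, since a fixed design needs about $\log_2 n$ experiments in either case.

Confounding changes the answer. Suppose that $Y$ has many parents, that two unknown ones, $A$ and $B$, share latent causes with $Y$, and that there is no other confounding. Then two experiments have a conditional law of $Y$ in common exactly when they use the same mechanisms for $A$, $B$ and $Y$. An uncontrolled experiment answers one yes-or-no question about this set, namely whether it targeted any member. This is group testing, whose cost grows with the size of the hidden set. Controlled experiments instead fall into as many as eight groups, according to *which* members they target, and these groups are visible in the data. A larger hidden set takes more bits to describe, but it also makes each experiment more informative. We show that the two effects cancel.

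The groups do not come with names, and this leaves an ambiguity. If the target pattern of another parent $B'$ is the sum modulo 2 of the patterns of $Y$, $A$ and $B$, then $\{A,B\}$ and $\{A,B'\}$ produce the same groups. Such coincidences put the threshold for one round at $2\log_2 n$.

| Setting | Uncontrolled | Controlled |
|---|---|---|
| One round, randomized | $\Theta(k\log n)$ | $2\log_2 n\pm O_k(1)$ |
| One round, deterministic | $\Omega(k^2\log n/\log k)$ | $\Theta(k\log n)$ |
| Adaptive, randomized, c-components of size at most $k+1$ | $\Theta(k\log n)$ | $(1+o(1))\log_2 n$ |

Table 1: The optimal number of experiments for fixed $k\ge 2$, fixed error probability and large $n$.

We make the following contributions.

- We describe the finest equivalence class that do-constraints can reach. We give an algorithm that either returns it or reports that more experiments are needed.
- We construct designs attaining the controlled bounds in Table 1. We extend them to several reproducible mechanisms per variable, where $O(\log n/\log\log n)$ experiments suffice for fixed $k$.
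- We prove the lower bounds in Table 1 for arbitrary learners. We also show that $O(\log n)$ experiments suffice exactly when $k=O(1)$ without control, and exactly when $k=O(\log\log n)$ with it.

All proofs are in the Appendix.

## 2 Background and Related Work

**Causal graphs:** A causal graph $\mathcal D$ is a DAG over observed variables $\mathbf V$ and latent variables $\mathbf L$, with $n=|\mathbf V|\ge2$. Every node counts as its own ancestor, and there is no selection bias. The *latent projection* of $\mathcal D$ is the mixed graph on $\mathbf V$ that represents latent common causes by bidirected edges. It preserves ancestry and separation. The connected components of its bidirected part are the *c-components* [19].

**Soft interventions:** A *model* equips each latent node with one conditional law given its parents, and each observed node with $q\ge2$ such laws, called *mechanisms*. The mechanisms are labelled by $\mathbb Z_q=\{0,\dots,q-1\}$, and label $0$ is the natural one. An *experiment* is a vector $e\in\mathbb Z_q^{\mathbf V}$, and its *targets* are the variables with $e_X\neq0$. Its distribution $P_e$ is obtained by using mechanism $e_X$ at each $X$ and marginalizing $\mathbf L$. Every $P_e$ is assumed strictly positive. We put
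$$e\triangle f=\{X\in\mathbf V:e_X\ne f_X\}.$$

A *design* is a list of $m$ experiments. The observational distribution counts as an experiment if it is used. We call a general design *$q$-level* and single out two cases.

- In a **controlled** design, $q=2$. This is the setting of [12].
- In an **uncontrolled** design, $q=m+1$ and the $i$-th experiment uses only the labels $0$ and $i$.

**F-nodes and faithfulness:** For $\mathbf S\subseteq\mathbf V$, let $\mathcal D_{\mathbf S}$ be $\mathcal D$ with an extra observed root $F_{\mathbf S}$ whose children are $\mathbf S$. Following [12], a model is *c-faithful* if, for all experiments $e,f$ and all disjoint $\mathbf Y,\mathbf Z,\mathbf W\subseteq\mathbf V$:

- **(F1)** $\mathbf Y$ and $\mathbf Z$ are independent given $\mathbf W$ in $P_e$ if and only if $\mathbf W$ d-separates them in $\mathcal D$.
- **(F2)** $P_e(\mathbf y|\mathbf w)=P_f(\mathbf y|\mathbf w)$ for all $\mathbf y,\mathbf w$ if and only if $\mathbf W$ d-separates $F_{e\triangle f}$ from $\mathbf Y$ in $\mathcal D_{e\triangle f}$.

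The "if" directions hold in every model by soundness of d-separation. For (F2), let the F-node be a fair coin that selects $e$ or $f$.

**Ancestral graphs:** A path between observed nodes is *inducing* if all its observed interior nodes are colliders and all its colliders are ancestors of an endpoint. The maximal ancestral graph (MAG) $\mathcal M_{\mathcal D}$ joins $X,Y\in\mathbf V$ when such a path connects them. The mark at $X$ is a tail if $X$ is an ancestor of $Y$, and an arrowhead otherwise. We use two standard facts [17, 21].

- **(M1)** Two observed nodes are adjacent in the MAG if and only if no set of other observed nodes d-separates them.
- **(M2)** Let $\langle A,X,Y\rangle$ be an unshielded triple in the MAG, and let the observed set $\mathbf W$ d-separate $A$ and $Y$. Then $X$ is a collider on the triple if and only if $X\notin\mathbf W$.

For a family $\mathcal I$ of controlled experiments, the *augmented MAG* is the MAG obtained after adding an F-node for each symmetric difference. By [12, Thm. 2], two graphs are *$\mathcal I$-Markov equivalent* exactly when their augmented MAGs agree in skeleton, unshielded colliders, and colliders on shared discriminating paths.

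**Related Work:** The number of experiments has mostly been studied for hard interventions. Without latent variables, the optimal fixed designs are separating systems of size about $\log_2 n$ [6, 10], and adaptive randomization gives $O(\log\log n)$ [9]. With latent variables, $O(d\log^2n+d^2\log n)$ hard interventions recover a graph of degree $d$ [13], and [2] gives bounds in terms of another sparsity parameter. These works recover the whole latent projection, which is finer than our target. On a known graph with bounded in-degree and bounded c-components, $O(\log n)$ hard interventions suffice to learn the model [1]. Hou et al. [8] show that $n$ single-target interventions are sufficient, and in the worst case necessary, to identify their graphical representation under latent variables and selection.

For soft interventions, equivalence without control is characterized in [18, 20]. Mechanism labels and unknown targets are treated in [11], and further orientation rules are given in [22]. These papers take the experiments as given. Perry et al. [16] prove convergence rates for pairwise comparisons of randomly shifted environments without hidden confounding. Mameche et al. [14] use partitions of the environments to detect confounding, an idea that also underlies our Corollary 1. None of these works compares the number of experiments needed with and without control.

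Our designs are tables without short functional dependencies, a subject studied in database theory [4]. Random tables were used in a similar way to identify Boolean networks [3], where the coefficient of $\log n$ must grow with the in-degree. We also use Meek's genericity argument [15], the classical counting bounds for Sidon sets, and the lower bound for cover-free families [5, 7].

**Notations:** A design is an $m\times n$ table, and $c_X\in\mathbb Z_q^m$ denotes the column of $X$. For $\mathbf B\subseteq\mathbf V$, let $\Pi(\mathbf B)$ be the partition of the $m$ experiments in which two share a class when they agree on $\mathbf B$. We say that $\mathbf B$ *determines* $X$ if $c_X$ is constant on every class of $\Pi(\mathbf B)$. The binary entropy function is $h$.

## 3 Do-Constraints as Partitions of the Experiments

We first identify what there is to learn when experiments are unlimited.

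**Definition 1.** *An observed node $X\ne Y$ is a* confounded ancestor *of $Y\in\mathbf V$ if $X$ is an ancestor of $Y$ and some inducing path between them has an arrowhead at $X$. The set $\mathbf C(Y)$ consists of $Y$ and its confounded ancestors. The graph is* $k$-confounded *if $|\mathbf C(Y)|\le k+1$ for all $Y$. Its* annotated MAG *is $\mathcal M_{\mathcal D}$ together with the sets $\mathbf C(Y)$.*

The following lemma is a routine consequence of the theory of inducing paths. The argument for its first part also underlies Rule 9 of [12].

**Lemma 1.** *After F-nodes are added to $\mathcal D$, the MAG consists of $\mathcal M_{\mathcal D}$ and the edges $F_{\mathbf S}\to Y$ with $\mathbf S\cap\mathbf C(Y)\ne\emptyset$. Moreover, $\mathbf C(Y)$ is the c-component of $Y$ in the subgraph of the latent projection induced by the ancestors of $Y$.*

Thus a graph whose c-components have at most $k+1$ nodes is $k$-confounded. A $k$-confounded graph may still have arbitrarily large degrees and c-components. A graph without latent variables is $0$-confounded and equals its MAG.

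**Proposition 1.** *Two causal graphs are $\mathcal I$-Markov equivalent for every $\mathcal I\subseteq2^{\mathbf V}$ if and only if they have the same annotated MAG.*

The annotated MAG is therefore the limit of the framework of [12]. In particular, it contains all ancestral relations. Combining Lemma 1 with (F2) and (M1) shows how its annotations appear in the data.

**Corollary 1.** *In a c-faithful model, there is a set $\mathbf W\subseteq\mathbf V\setminus\{Y\}$ with $P_e(y|\mathbf w)=P_f(y|\mathbf w)$ if and only if $e$ and $f$ agree on $\mathbf C(Y)$. Hence the do-constraints reveal the partition $\Pi(\mathbf C(Y))$.*

**Definition 2.** *A* learner *knows $\mathbf V$ and $k$. It chooses $m$ experiments in one or more rounds, receives their exact distributions after each round, and outputs an annotated MAG. It has* success probability $s$ *if it is correct with probability at least $s$ on every c-faithful model with a $k$-confounded graph. A deterministic learner must always be correct.*

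## 4 Learning from Controlled Experiments

To recover $\mathbf C(Y)$ from its partition, it is enough that adding or removing any variable other than $Y$ would change the partition.

**Definition 3.** *A design* resolves *$\mathcal D$ if, for all distinct $X,Y\in\mathbf V$, the set $\mathbf C(Y)\setminus\{X\}$ does not determine $X$.*

Algorithm 1 uses the same tests as the algorithm of [12], but it needs no propagation of orientation rules.

---

**Algorithm 1** Learning the annotated MAG

**Phase I: Learn adjacencies**

1. Fix an experiment $e$ of the design. Join $X$ and $Y$ if no set of other observed variables makes them conditionally independent in $P_e$.

**Phase II: Learn confounded ancestors**

2. For each $Y$ and each pair $e,f$ in the design, search for $\mathbf W\subseteq\mathbf V\setminus\{Y\}$ with $P_e(y|\mathbf w)=P_f(y|\mathbf w)$. If there is one, write $e\sim_Yf$ and store it as $\mathbf W(Y,e,f)$.
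3. Set $\mathbf K(Y)=\{X: e_X=f_X\text{ whenever }e\sim_Yf\}$.
4. If $\mathbf K(Y)\setminus\{X\}$ determines $X$ for some $Y$ and some $X\in\mathbf K(Y)\setminus\{Y\}$, return FAIL.

**Phase III: Orient edges**

5. For each ordered adjacent pair $(X,Y)$, put a tail at $X$ if $X\in\mathbf K(Y)$. Otherwise choose $e\sim_Yf$ with $e_X\ne f_X$, and put a tail at $X$ if $X\in\mathbf W(Y,e,f)$ and an arrowhead if not.
6. Return the graph and the sets $\mathbf K(Y)$.

---

**Theorem 1.** *In a c-faithful model with graph $\mathcal D$, Algorithm 1 returns the annotated MAG if the design resolves $\mathcal D$. Otherwise it returns FAIL.*

The algorithm never gives a wrong answer and does not use $k$. An experimenter who does not know $k$ can therefore add random experiments until it succeeds. The next theorem bounds how many are needed.

**Theorem 2 (One round).** *Let $\mathcal D$ be $k$-confounded, and put $Q=q^{k+1}$.*

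*(a) A design of $m$ independent uniform experiments from $\mathbb Z_q^{\mathbf V}$ resolves $\mathcal D$ with probability at least $1-\delta$ if*
$$m\ \ge\ 2\log_q n+Q+\log_q(1/\delta).$$

*(b) Let $q=2$, and let each experiment target each variable independently with probability $p\in(0,1/4]$. The same conclusion holds if*
$$m\ \ge\ \tfrac2p\ln(n^2/\delta)+4\cdot2^{h(2p)(k+1)}.$$

*(c) There is a $q$-level design with at most $(k+1)\log_qn+Q+k+3$ experiments in which no nonempty set of at most $k+1$ variables determines another variable. It resolves every $k$-confounded graph.*

Subtracting one experiment from all the others preserves every set $e\triangle f$. Hence one experiment in (a) or (c) may be taken to be observational.

A second round can replace randomization. For bounded c-components, it can instead be used to halve the leading term.

**Theorem 3 (Two rounds).** *Fix $k$ and $q$, and put $Q=q^{k+1}$.*

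*(a) There is a deterministic two-round learner with at most $2\log_qn+(k+3)Q+2$ experiments.*

*(b) On graphs whose c-components have at most $k+1$ nodes, there is a two-round learner with $\log_qn+O_{k,q}(\log\log n)$ experiments and success probability $1-o(1)$. It need not know the c-components.*

For comparison, the usual random designs of group testing give the following bounds without control.

**Proposition 2.** *For $k\ge1$, one round of $O(k\log(n/\delta))$ random uncontrolled experiments resolves a given $k$-confounded graph with probability at least $1-\delta$. Some uncontrolled design of size $O(k^2\log n)$ resolves all such graphs.*

## 5 Lower Bounds for Arbitrary Learners

Distributions can carry more information than their do-constraints, for instance through Verma constraints or inequalities. Counting the outcomes of the tests in Algorithm 1 would therefore not give a lower bound for all learners. We construct c-faithful models in which the partitions are the only information about the confounded ancestors.

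**Definition 4 (Partition game).** *An instance is a split of $\mathbf V$ into sources $\mathbf R$ and sinks $\mathbf T$, together with a set $\mathbf A_Y\subseteq\mathbf R$ of size at most $k$ for each sink $Y$. A player chooses experiments in rounds. After each round, the player is told $\mathbf T$ and the partitions $\Pi(\{Y\}\cup\mathbf A_Y)$, $Y\in\mathbf T$, of the experiments so far. The player wins by naming all the sets $\mathbf A_Y$.*

**Proposition 3.** *A learner with success probability $s$ yields a randomized player who wins every instance with probability at least $s$. The player uses the same number and type of experiments and the same number of rounds. If the learner uses a fixed design, so does the player.*

In the next two theorems, $1\le k\le n-1$, and the learner uses $m$ experiments and has success probability $s$.

**Theorem 4 (Without control).** *Suppose the experiments are uncontrolled.*

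*(a) For any number of rounds, $2^m\ge s\binom{n-1}{k}$.*

*(b) If the learner is deterministic and uses one round, $k\ge2$, and $n$ is sufficiently large in terms of $k$, then $m\ge c\,k^2\log n/\log k$ for an absolute constant $c>0$.*

**Theorem 5 (With control).** *Suppose the experiments are $q$-level.*

*(a) For any number of rounds, $q^m\ge s(n-1)$ and $m!\ge s\binom{n-1}{k}$.*

*(b) If the learner is deterministic and uses one round, then $q^m\ge\binom{n}{\lfloor k/2\rfloor+1}$.*

*(c) If the learner uses one round and $k\ge2$, then, for an absolute constant $c_0$,*
$$s\ \le\ c_0\left(\frac{q^m}{n^2}+\frac1n\right).$$

Theorem 4 and parts (a) and (b) of Theorem 5 remain true if the learner only has to handle graphs whose c-components have at most $k+1$ nodes. Together with Section 4, this establishes Table 1 and the following consequences.

**Corollary 2.** *Fix a success probability $s\in(0,1)$.*

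*(a) For fixed $k\ge2$ and $q\ge2$, the optimal one-round learner uses $2\log_qn+O(1)$ experiments.*

*(b) Let $k=k(n)\ge1$. Then $O(\log n)$ uncontrolled experiments suffice if and only if $k=O(1)$, and $O(\log n)$ controlled experiments suffice if and only if $k=O(\log\log n)$.*

*(c) Let $k\ge1$ be fixed and let $q$ be chosen freely. The optimal number of experiments lies between $k-o(1)$ and $2k+2+o(1)$ times $\ln n/\ln\ln n$. For $k=0$, a fixed design of size $(1+o(1))\ln n/\ln\ln n$ suffices.*

The last statement applies to all DAGs without latent variables. With several reproducible mechanisms per variable, a fixed design can thus be asymptotically smaller than any separating system.

## 6 Conclusions

We asked what the controlled experiment assumption is worth. When each variable has at most $k$ confounded ancestors and $k=O(\log\log n)$, it saves a factor of order $k$. For fixed $k\ge2$, the one-round threshold is $2\log_2n$ up to an additive constant, and a uniformly random design attains it.

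These results count experiments and do not address sample size or running time. Like FCI, Algorithm 1 searches over conditioning sets. The random controlled designs target a constant fraction of the variables, and the lower bounds use large finite state spaces. We have not determined two leading constants for controlled experiments. For adaptive learners on general $k$-confounded graphs, the coefficient of $\log_2n$ lies between $1$ and $2$. For deterministic one-round learners, it lies between $\lfloor k/2\rfloor+1$ and $k+1$.

## 7 Appendix

### 7.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* An F-node is an observed root, so it is never an interior node of an inducing path. Adding F-nodes therefore changes neither adjacency nor ancestry within $\mathbf V$. No two F-nodes are adjacent, because a path between them has a collider, and a collider is not an ancestor of a root.

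An inducing path from $F_{\mathbf S}$ to $Y$ starts with $F_{\mathbf S}\to X$ for some $X\in\mathbf S$. If $X\ne Y$, then $X$ is a collider, and all colliders on the path are ancestors of $Y$. The rest of the path is then an inducing path with an arrowhead at $X$. In either case $X\in\mathbf C(Y)$.

Conversely, let $X\in\mathbf S\cap\mathbf C(Y)$. If $X=Y$, the edge $F_{\mathbf S}\to Y$ is inducing. Otherwise, prefix $F_{\mathbf S}\to X$ to the path of Definition 1. The result is inducing, since $X$ becomes a collider and every ancestor of $X$ is an ancestor of $Y$. As $F_{\mathbf S}$ is an ancestor of $Y$, the MAG edge is $F_{\mathbf S}\to Y$.

With $\mathbf S=\{X\}$, this and (M1) express $\mathbf C(Y)$ through d-separations. Latent projection preserves these and commutes with adding an F-node, so we may compute $\mathbf C(Y)$ in the projection. There, an inducing path with an arrowhead at an ancestor $X$ of $Y$ consists of ancestors of $Y$. By acyclicity, its last edge is not directed out of $Y$, so all its edges are bidirected. Conversely, a bidirected path from $X$ to $Y$ among the ancestors of $Y$ is inducing and has an arrowhead at $X$. □

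*Proof of Proposition 1.* **(If)** By Lemma 1, the two augmented MAGs are identical for every $\mathcal I$.

**(Only if)** For each $X$, take $\mathcal I=\{\emptyset,\{X\}\}$. The augmented MAGs have the same skeleton and unshielded colliders. By Lemma 1, the skeleton gives the adjacencies of $\mathcal M_{\mathcal D}$ and tells, for every $Y$, whether $X\in\mathbf C(Y)$. Let $Y$ be adjacent to $X$. If $X\in\mathbf C(Y)$, the mark at $X$ is a tail. Otherwise $\langle F_{\{X\}},X,Y\rangle$ is unshielded, and the mark at $X$ is an arrowhead exactly when this triple is a collider. □

### 7.2 Proof of Theorem 1

Phase I is correct by (F1) and (M1). By Corollary 1, $\mathbf K(Y)$ is the set of variables determined by $\mathbf C(Y)$. In particular, $\mathbf C(Y)\subseteq\mathbf K(Y)$.

Suppose some $X$ lies in $\mathbf K(Y)\setminus\mathbf C(Y)$. Then the design does not resolve $\mathcal D$. Also, $\mathbf K(Y)\setminus\{X\}$ contains $\mathbf C(Y)$ and so determines $X$, and Step 4 returns FAIL.

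Suppose instead that $\mathbf K(Y)=\mathbf C(Y)$ for all $Y$. Then the condition of Definition 3 holds whenever $X\notin\mathbf C(Y)$, and Step 4 checks it for the remaining pairs. Hence Step 4 is passed exactly when the design resolves $\mathcal D$, and in that case the returned sets are correct.

Now consider Step 5. If $X\in\mathbf C(Y)$, then $X$ is an ancestor of $Y$ and the tail is correct. Otherwise the required pair $e,f$ exists by the definition of $\mathbf K(Y)$. By Lemma 1, the MAG of $\mathcal D_{e\triangle f}$ contains $F_{e\triangle f}\to X$, and the triple $\langle F_{e\triangle f},X,Y\rangle$ is unshielded. By (F2), $\mathbf W(Y,e,f)$ separates its endpoints. So the mark is correct by (M2). □

### 7.3 Proofs of Theorem 2 and Proposition 2

**Lemma 2.** *Let the entries of a design be i.i.d., with every label having probability at most $\rho$. Let $X\notin\mathbf B$. Given the columns of $\mathbf B$, the probability that $\mathbf B$ determines $X$ is at most $\rho^{\,m-N}$, where $N$ is the number of classes of $\Pi(\mathbf B)$.*

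*Proof.* Reveal $c_X$ at one experiment from each class. Each of the other $m-N$ entries must then take a prescribed value. □

*Proof of Theorem 2.* (a) If $|\mathbf B|\le k+1$, then $N\le Q$, so Lemma 2 gives
$$\Pr[\mathbf B\text{ determines }X]\le q^{Q-m}.\tag{1}$$
Apply this to $\mathbf B=\mathbf C(Y)\setminus\{X\}$ and sum over the fewer than $n^2$ pairs $(X,Y)$.

(b) Let $|\mathbf B|\le k+1$. Call an experiment *light* if it targets at most $2p(k+1)$ members of $\mathbf B$. By Markov's inequality, each experiment is light with probability at least $1/2$, independently of the others. By the entropy bound for binomial sums, light experiments have at most $N_0=2^{h(2p)(k+1)}$ distinct restrictions to $\mathbf B$. If $m'$ experiments are light, then $m-N\ge m'-N_0$. Lemma 2 gives
$$\Pr[\mathbf B\text{ determines }X]\le(1-p)^{-N_0}\,\mathbb E(1-p)^{m'}\le\exp(2pN_0)\,(1-p/2)^m\le\delta/n^2.$$
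Sum over the pairs as before.

(c) Let $m=\lceil(k+1)\log_qn\rceil+Q+k+2$, and draw $2n$ independent uniform columns. There are at most $(2n)^{k+2}$ pairs $(X,\mathbf B)$ with $X\notin\mathbf B$ and $1\le|\mathbf B|\le k+1$. By (1), the expected number in which $\mathbf B$ determines $X$ is at most $(2n)^{k+2}q^{Q-m}\le n$. Fix an outcome with at most $n$ such pairs, delete the column $X$ of each, and keep $n$ of the remaining columns. □

*Proof of Proposition 2.* Take the observational experiment and $m-1$ others, each targeting every variable independently with probability $1/(k+2)$. Let $X\notin\mathbf B$ and $1\le|\mathbf B|\le k+1$. Each random experiment targets $X$ and misses $\mathbf B$ with probability at least
$$\frac1{k+2}\Big(1-\frac1{k+2}\Big)^{k+1}\ge\frac1{3(k+2)}.$$
Such an experiment agrees with the observational one on $\mathbf B$ but not on $X$. So $\mathbf B$ determines $X$ with probability at most $\exp(-(m-1)/(3k+6))$. Sum over at most $n^2$ pairs for the first claim, and over at most $n^{k+2}$ pairs for the second. □

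### 7.4 Proof of Theorem 3

In both parts, the learner computes the sets $\mathbf K(Y)\supseteq\mathbf C(Y)$ from the first round by Steps 2 and 3. If $X\notin\mathbf K(Y)$, then $\mathbf C(Y)$ already fails to determine $X$, and further experiments preserve this. By Theorem 1, it suffices to choose the second round so that

$(*)$ for all $Y$ and all $X\in\mathbf K(Y)$, no set $\mathbf B\subseteq\mathbf K(Y)\setminus\{X\}$ with $1\le|\mathbf B|\le k+1$ determines $X$.

**(a)** In the first round, use $\lceil\log_qn\rceil$ experiments that give all variables distinct columns. The columns of $\mathbf K(Y)$ are constant on the at most $Q$ classes of $\Pi(\mathbf C(Y))$, so $|\mathbf K(Y)|\le q^Q$. Hence $(*)$ involves at most $nq^{(k+2)Q}$ pairs $(X,\mathbf B)$. By (1), a random design of size $\lfloor\log_qn\rfloor+(k+3)Q+1$ satisfies $(*)$ with positive probability. The learner knows all these pairs, so it can find such a design by exhaustive search.

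**(b)** Call a column *balanced* if it uses all labels equally often. If $q$ divides $m_1$, the number $M$ of balanced columns of length $m_1$ is the largest multinomial coefficient, so $M\ge q^{m_1}/(m_1+1)^q$. Let $m_1$ be the least multiple of $q$ with $M\ge nq^Q$. Then $m_1=\log_qn+O_{k,q}(\log\log n)$. In the first round, give the variables independent uniform balanced columns of length $m_1$.

Let $\mathbf B$ be a c-component and let $X\notin\mathbf B$. Given the columns of $\mathbf B$, the probability that $\mathbf B$ determines $X$ is at most $q^Q/M\le1/n$. These events are conditionally independent for different $X$.

The same bound holds given $c_X$ instead. Indeed, permuting the experiments preserves the event and the law of the columns, and it acts transitively on balanced columns. So the conditional probability does not depend on $c_X$ and equals the unconditional one. Given $c_X$, the events are independent for different c-components $\mathbf B$.

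Among at most $n$ independent events of probability at most $1/n$, at least $t$ occur with probability at most $\binom nt n^{-t}\le1/t!$. Take $t=\lceil\log_2n\rceil$. With probability at least $1-2n/t!=1-o(1)$, each c-component determines fewer than $t$ outside variables, and each variable is determined by fewer than $t$ c-components other than its own.

Assume this event. Since $\mathbf C(Y)$ lies in the c-component of $Y$, we have $|\mathbf K(Y)|\le k+t$, and each variable lies in $\mathbf K(Y)$ for at most $(k+1)t$ nodes $Y$. Join two variables when they lie in a common set $\mathbf K(Y)$. This graph is known to the learner and has maximum degree $O_k(\log^2n)$. Color it greedily with $n'=O_k(\log^2n)$ colors.

For the second round, take the design of Theorem 2(c) with $n'$ columns and give each variable the column of its color. The members of each $\mathbf K(Y)$ have distinct colors, so $(*)$ holds. This round has $O_{k,q}(\log\log n)$ experiments. If the coloring needs more than $n'$ colors, the learner gives up. □

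### 7.5 Proof of Proposition 3

Given an instance, we build a random model. We show that it is almost surely c-faithful and that the player can simulate it.

**The graph.** Every source is a parent of every sink. A latent root $U_0$ is a parent of every sink. For each $X\in\mathbf R$ and $Y\in\mathbf V$, a latent root $U_{XY}$ is a parent of $X$. It is also a parent of $Y$ exactly when $Y\in\mathbf T$ and $X\in\mathbf A_Y$. There are no other edges.

Sinks have no children, and no two sources share a latent parent. By Lemma 1, $\mathbf C(Y)=\{Y\}\cup\mathbf A_Y$ for each sink and $\mathbf C(X)=\{X\}$ for each source. So the graph is $k$-confounded. If there is only one sink, its c-components have at most $k+1$ nodes.

**The mechanisms.** All observed variables take values in $\Omega=\mathbb Z_q^{\mathbf V}$. Let $U_0$ be a fair bit. Let the $U_{XY}$ be i.i.d. on $\mathbb Z_q$, with a strictly positive law that has a unique mode. Mechanism $\ell$ of a source sets
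$$X=(U_{XY}+\ell)_{Y\in\mathbf V}.$$
The resulting laws $\pi_0,\dots,\pi_{q-1}$ on $\Omega$ are strictly positive and distinct.

For $X\in\mathbf A_Y$, both $X$ and $U_{XY}$ are parents of the sink $Y$. Subtracting $U_{XY}$ from the $Y$-coordinate of $X$ recovers the label in force at $X$. Mechanism $\ell$ of $Y$ collects these differences, together with $\ell$, in a vector $a\in\mathbb Z_q^{\mathbf C(Y)}$. It then draws $Y$ from a law $\theta_Y(\cdot\,|\,a,\mathbf r,u)$, where $\mathbf r$ and $u$ are the values of $\mathbf R$ and $U_0$. In experiment $e$, the vector $a$ always equals the restriction $e_{\mathbf C(Y)}$. Hence
$$P_e(\mathbf r,\mathbf t)=\prod_{X\in\mathbf R}\pi_{e_X}(x)\cdot\frac12\sum_{u=0}^1\ \prod_{Y\in\mathbf T}\theta_Y\big(y\,\big|\,e_{\mathbf C(Y)},\mathbf r,u\big).\tag{2}$$
Draw all the laws $\theta_Y(\cdot\,|\,a,\mathbf r,u)$ independently and uniformly from the probability simplex on $\Omega$.

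**Lemma 3.** *Almost surely, every $P_e$ is strictly positive and the model is c-faithful.*

*Proof.* Positivity follows from (2). A d-connection between sets gives a d-connection between two of their members, with the same conditioning set. It therefore suffices to check (F1) and (F2) for single nodes.

There are finitely many statements to check. After clearing denominators, each independence or invariance is a system of polynomial identities in $\theta$. If it fails at one point of the closed product of simplices, it fails almost everywhere. So for each statement we either prove the d-separation or exhibit one $\theta$ that violates the statement.

We name two elements of $\Omega$ as $0$ and $1$, and fix a nonconstant map $b:\Omega\to\{0,1\}$. In each choice of $\theta$ below, the sinks not mentioned are uniform and independent of everything else.

*(F1).* Consider $Z$ and $Z'$ given $\mathbf W$. Suppose $\{Z,Z'\}\cup\mathbf W$ contains no sink. Every path between two sources passes through a sink, which is a collider without children. So $Z$ and $Z'$ are d-separated. Otherwise, up to symmetry, one of the following choices makes them dependent given $\mathbf W$.

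- If both are sinks, set $Z=Z'=U_0$.
- If $Z$ is a source and $Z'$ is a sink, set $Z'=b(Z)$.
- If both are sources, take a sink $Y\in\mathbf W$ and set $Y=b(Z)+b(Z')\bmod 2$.

*(F2).* Consider the law of $Z$ given $\mathbf W$ under $e$ and $f$. Put $\mathbf S=e\triangle f$ and $\mathbf T'=\mathbf T\cap(\{Z\}\cup\mathbf W)$. If $Z$ is a source in $\mathbf S$, make all sinks uniform. The two conditional laws are then $\pi_{e_Z}\ne\pi_{f_Z}$. Assume from now on that $Z\notin\mathbf S\cap\mathbf R$. An open path from $F_{\mathbf S}$ to $Z$ contains no sink outside $\mathbf T'$.

*Case 1: $\mathbf T'=\emptyset$.* Then $Z$ is a source outside $\mathbf S$, so every path from $F_{\mathbf S}$ to $Z$ contains a sink. The d-separation holds.

*Case 2: $\mathbf S\cap\mathbf R\subseteq\mathbf W$, and $\mathbf S\cap\mathbf C(Y)=\emptyset$ for all $Y\in\mathbf T'$.* No sink in $\mathbf S$ lies in $\mathbf T'$. So an open path must start with $F_{\mathbf S}\to X$ for a source $X\in\mathbf W$, and $X$ must be a collider. The path continues $X\leftarrow U_{XY}\to Y$ with $X\in\mathbf A_Y$. Then $\mathbf S$ meets $\mathbf C(Y)$, so $Y\notin\mathbf T'$ and the path is blocked. The d-separation holds.

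*Case 3: neither case applies.* We claim that some $Y\in\mathbf T'$ can generate a bit $N$ that has different biases under $e$ and $f$, and is independent of $U_0$ and the sources in $\{Z\}\cup\mathbf W$. If $\mathbf S$ meets $\mathbf C(Y)$ for some $Y\in\mathbf T'$, then $Y$ uses different parameters under $e$ and $f$, so $N$ can be a private coin. Otherwise there is a source $X\in\mathbf S\setminus\mathbf W$, and $X\ne Z$. Take any $Y\in\mathbf T'$, and let $N$ indicate a value of $X$ at which $\pi_{e_X}$ and $\pi_{f_X}$ differ.

If $Y=Z$, set $Z=N$, which violates the invariance. Otherwise $Y\in\mathbf W$. Let $G=b(Z)$ if $Z$ is a source, and set $G=Z=U_0$ if $Z$ is a sink. Then $\beta=\Pr[G=1]$ lies in $(0,1)$ and is the same under $e$ and $f$. Set $Y=\max(N,G)$. For every $\mathbf w$ in which $Y=1$,
$$\Pr[G=1\mid\mathbf w]=\frac{\beta}{\beta+(1-\beta)\Pr[N=1]}.$$
This differs between $e$ and $f$. Since $G$ is a function of $Z$, the invariance fails. □

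**The simulation.** The player runs the learner and performs the experiments it requests. Whenever a new class of $\Pi(\{Y\}\cup\mathbf A_Y)$ appears, the player draws a fresh table of uniform laws indexed by $(\mathbf r,u)$. This table serves as $\theta_Y$ for all experiments in that class. The player evaluates (2) and hands the result to the learner.

In the random model, distinct classes correspond to distinct vectors $a$ and hence to independent tables. So the learner's input has the same joint law in the simulation as in the model. By Lemma 3, the learner outputs the annotated MAG with probability at least $s$. The player then reads off $\mathbf A_Y=\mathbf C(Y)\setminus\{Y\}$. □

### 7.6 Proofs of Theorems 4 and 5

We use Proposition 3 in two ways. First, for any distribution on instances, we can fix the player's random choices so that the resulting deterministic player wins with probability at least $s$. Second, a deterministic one-round learner gives a player who has a fixed design and wins with probability one. Considering instances with a single sink, this design must satisfy:

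$(**)$ for every $Y$, the partitions $\Pi(\{Y\}\cup\mathbf A)$ are distinct for distinct sets $\mathbf A\subseteq\mathbf V\setminus\{Y\}$ of size at most $k$.

Only Theorem 5(c) uses more than one sink. This justifies the statement about c-components after Theorem 5.

*Proof of Theorem 4.* Two different uncontrolled experiments agree on $\mathbf B$ exactly when neither targets a member of $\mathbf B$. So $\Pi(\mathbf B)$ depends only on which experiments target a member of $\mathbf B$.

(a) Fix a single sink $Y$, and let $\mathbf A_Y$ be a uniform $k$-subset of $\mathbf V\setminus\{Y\}$. The whole run of a deterministic player is a function of the $m$ bits recording whether each experiment targets a member of $\{Y\}\cup\mathbf A_Y$. So the player wins for at most $2^m$ of the $\binom{n-1}k$ sets.

(b) Let $E_X$ be the set of experiments that target $X$. Suppose $E_X\subseteq\bigcup_{B\in\mathbf B}E_B$, where $|\mathbf B|=k$ and $X\notin\mathbf B$. Choose $Y\in\mathbf B$. Then the sets $\mathbf B\setminus\{Y\}$ and $(\mathbf B\setminus\{Y\})\cup\{X\}$ violate $(**)$. Hence no $E_X$ is covered by $k$ others, that is, the family is *$k$-cover-free*. By [5, 7], there is an absolute constant $c>0$ such that, for $k\ge2$ and sufficiently large $n$, a $k$-cover-free family of $n$ sets needs at least $c\,k^2\log n/\log k$ points. □

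*Proof of Theorem 5(a).* Fix a single sink $Y$. First let $\mathbf A_Y=\{A\}$ with $A$ uniform in $\mathbf V\setminus\{Y\}$. By induction on the rounds, the run of a deterministic player is a function of the $m$ labels assigned to $A$. So the player wins for at most $q^m$ choices of $A$.

Next let $\mathbf A_Y$ be a uniform $k$-subset. The final partition determines all the earlier ones, and hence the whole run. An $m$-element set has at most $m!$ partitions, so the player wins for at most $m!$ sets. □

*Proof of Theorem 5(b).* Put $t=\lfloor k/2\rfloor+1$ and suppose $q^m<\binom nt$. Then two distinct $t$-sets of variables have the same column sum in $\mathbb Z_q^m$. Their symmetric difference $\mathbf B$ satisfies $2\le|\mathbf B|\le k+2$, and its columns obey a linear relation with coefficients $\pm1$. So each member of $\mathbf B$ is determined by the others.

If $\mathbf B=\{Y,B\}$, the sets $\emptyset$ and $\{B\}$ violate $(**)$. Otherwise choose distinct $Y,B,B'\in\mathbf B$. The sets $\mathbf B\setminus\{Y,B\}$ and $\mathbf B\setminus\{Y,B'\}$ have size at most $k$. Together with $Y$, each gives the partition $\Pi(\mathbf B)$, which again violates $(**)$. □

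*Proof of Theorem 5(c).* Put
$$\lambda=\min\Big\{\frac{n^2}{32q^m},\ \frac n8\Big\}.$$
We show that $s\le1088/\lambda$, which gives the theorem with $c_0=32\cdot1088$. We may assume $\lambda\ge6$, and hence $n\ge48$.

Draw an instance as follows. Each variable is a sink independently with probability $1/2$. Each sink then receives an independent uniform two-element set $\mathbf A_Y\subseteq\mathbf R$, or the empty set if $|\mathbf R|<2$. Fix a deterministic player who wins with probability at least $s$. There is only one round, so its design does not depend on the instance.

Call a quadruple $(Y,A,B,B')$ of distinct variables *ambiguous* if
$$\Pi(\{Y,A,B\})=\Pi(\{Y,A,B'\}).$$

**Step 1: There are many ambiguous quadruples.** We find a family $\mathcal H$ of at least $\lambda n^2$ ambiguous quadruples such that no two have the same first three entries, and each variable occurs in at most $4n^2$ of them.

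Suppose first that the design has at least $n/2$ distinct columns. Choose one variable for each distinct column. Among the chosen variables, consider the ordered solutions of
$$c_Y+c_A=c_B+c_{B'}\quad\text{in }\mathbb Z_q^m.$$
By the Cauchy–Schwarz inequality, there are at least $(n/2)^4/q^m\ge2\lambda n^2$ solutions. Any three entries of a solution fix the fourth. Hence at most $6n^2\le\lambda n^2$ solutions have a repeated entry, and each variable occupies each position at most $n^2$ times. Let $\mathcal H$ consist of the solutions with distinct entries. They are ambiguous, because $\{Y,A,B\}$ determines $B'$ and $\{Y,A,B'\}$ determines $B$.

Suppose instead that there are fewer than $n/2$ distinct columns. Pair up variables with equal columns, leaving at most one unpaired variable per distinct column. This gives at least $n/4$ disjoint pairs. Let $\mathcal H$ consist of all quadruples of distinct variables in which $\{B,B'\}$ is one of these pairs. They are ambiguous, and
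$$|\mathcal H|\ge\tfrac n2(n-2)(n-3)\ge n^3/8\ge\lambda n^2.$$
Each of $B$ and $B'$ fixes the other, so the remaining two properties hold as well.

**Step 2: Many of them respect the split.** Let $J$ count the members of $\mathcal H$ with $Y\in\mathbf T$ and $A,B,B'\in\mathbf R$. Then $\mathbb EJ=|\mathcal H|/16$. Each member shares a variable with at most $16n^2$ members, itself included. The indicators of two such members have covariance at most $1/16$, and all other pairs are independent. So $\operatorname{Var}J\le n^2|\mathcal H|$. By Chebyshev's inequality,
$$\Pr\big[J<\lambda n^2/32\big]\le\Pr\big[J<|\mathcal H|/32\big]\le\frac{1024\,n^2}{|\mathcal H|}\le\frac{1024}\lambda.$$

**Step 3: The player rarely wins.** Fix a split with $J\ge\lambda n^2/32$, and put $M=\binom{|\mathbf R|}2\le n^2/2$. Let $J_Y$ be the number of counted quadruples with first entry $Y$. Their ordered pairs $(A,B)$ are distinct. So at least $J_Y/2$ of the $M$ possible sets $\mathbf A_Y$ share their partition with another possible set. The partition for $Y$ therefore takes at most $M-J_Y/4$ values.

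Given the split, the player's answer is a function of these partitions, and the $M^{|\mathbf T|}$ instances are equally likely. The player thus wins with conditional probability at most
$$\prod_{Y\in\mathbf T}\Big(1-\frac{J_Y}{4M}\Big)\le\exp\Big(-\frac J{2n^2}\Big)\le\exp(-\lambda/64)\le\frac{64}\lambda.$$
Adding the bound from Step 2 gives $s\le1088/\lambda$. □

### 7.7 Proof of Corollary 2

(a) The upper bound follows from Theorems 1 and 2(a). For large $n$, Theorem 5(c) gives $q^m\ge sn^2/(2c_0)$.

(b) Sufficiency without control is Proposition 2. With control, suppose $k+1\le C\log_2\log_2n$. Choose a constant $p\in(0,1/4]$ with $C\,h(2p)\le1$. Then $2^{h(2p)(k+1)}\le\log_2n$, so Theorem 2(b) needs $O(\log n)$ experiments.

For necessity, put $k'=\min\{k,\lfloor\sqrt n\rfloor\}$. A learner for $k$ is also a learner for $k'$, and $\log\binom{n-1}{k'}=\Omega(k'\log n)$. Let $m=O(\log n)$. Without control, Theorem 4(a) gives $k'=O(1)$. With control, $\log m!=O(\log n\log\log n)$, so Theorem 5(a) gives $k'=O(\log\log n)$. In both cases $k'=k$ for large $n$.

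(c) Theorem 5(a) gives $m\ln m\ge k\ln n-O(1)$ for every $q$, which implies the lower bound. For the upper bounds, take
$$q=\Big\lfloor\big(\ln n/(\ln\ln n)^2\big)^{1/(k+1)}\Big\rfloor.$$
Then $q^{k+1}=o(\ln n/\ln\ln n)$ and $\log_qn=(k+1+o(1))\ln n/\ln\ln n$. Apply Theorem 2(a) when $k\ge1$, and Theorem 2(c) when $k=0$. □
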